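\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bBe}{\bm{\mathcal{B}}}
\newcommand{\bSi}{\bm{\Sigma}}
\newcommand{\bSit}{\widetilde{\bm{\Sigma}}}

\begin{document}
\title{Short Proofs of Trace-Class Results for Student-$t$ Regression Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give short proofs of the trace-class theorems of Hamura (2026) for Student-$t$ regression.
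First, under a conjugate proper prior, we bound the trace by a product of two moments.
Second, under an improper prior with univariate responses, we treat the standard sampler by a change of scale and the collapsed sampler by showing that the conditional density of the mixing variables has an integrable bound free of the parameters.
Third, we apply the same bound to the parameter expanded sampler for multivariate responses.
No matrix integral has to be evaluated, and the conditions obtained for the last two samplers are weaker than the original ones.
Finally, we show by an example that a rank assumption used tacitly in the original proofs cannot be omitted.

\medskip\noindent
{\it Key words and phrases:} Collapsed Gibbs sampler; Data augmentation; Parameter expansion; Robust regression; Trace-class operator.
\end{abstract}

\section{Introduction}
Posterior simulation for a regression model with Student-$t$ errors is usually based on gamma mixing variables $\bu=(u_1,\dots,u_n)$, given which the model is normal.
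A data augmentation algorithm draws $\bu$ and the parameter $\bth$ in turn from their conditional distributions.

Geometric ergodicity of such chains was studied in \cite{hjkq2018} for improper priors and in \cite{bh2020,h2024} for proper ones.
The trace-class property, which allows the spectral gap to be estimated (\cite{qhk2019}), was established in \cite{jh2014,qh2018} for classes of mixing densities that exclude the gamma family.
The gamma case was treated by Hamura \cite{h2026}, whose proofs are the only ones we know.
They compute both conditional densities in full and estimate their product.
In the multivariate improper case, this takes three lemmas and ends with a matrix variate beta integral.

For the collapsed and parameter expanded samplers, we show that $p(\bth|\bu)$ need not be examined at all.
The other conditional density, $p(\bu|\bth)$, is bounded by one integrable function of $\bu$, and $p(\bth|\bu)$ then integrates to one.
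Bounding the conditional density of the mixing variables in order to bound a trace is an idea of Qin and Hobert \cite{qh2018}, whose bound is for the standard sampler and depends on $\bth$.
Sorting the $u_i$ and sharing a negative power equally among the smallest of them is taken from Lemma 4.2 of \cite{h2026}; order statistics of mixing variables appear earlier in \cite{fs1999}.
What we add is the comparison with the normalizing constant in Lemma \ref{lem:key}, which removes $\bth$ from the bound.

In this paper, we reprove all four theorems of \cite{h2026} and keep their numbers.
The only result we quote is the trace criterion of \cite{qhk2019}.
Section \ref{sec:proper} fixes the notation and deals with the proper prior.
Section \ref{sec:uni} deals with the improper prior for univariate responses and contains the key lemma.
Section \ref{sec:multi} deduces the multivariate theorem from that lemma and discusses the rank assumption.

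\section{A Proper Prior}
\label{sec:proper}
In this section, we introduce the model and take the prior to be conjugate.
Let $a,b>0$ and, independently for $i=1,\dots,n$, let
\[
\by_i|u_i\sim \mathrm{N}_d(\bBe^{\top}\bx_i,\bSi/u_i),\qquad u_i\sim\Ga(a,b),
\]
where $\bx_i\in\R^p$, $\bBe\in\R^{p\times d}$, $\bSi$ is positive definite, and $b$ is a rate parameter.
Throughout the paper, conditioning on the data is implicit and
\begin{equation}
s=\frac d2+a,\qquad g(\bu)=\prod_{i=1}^n\Ga(u_i|s,b),\qquad
r_i(\bBe,\bSi)=\frac12(\by_i-\bBe^{\top}\bx_i)^{\top}\bSi^{-1}(\by_i-\bBe^{\top}\bx_i).
\label{eq:notation}
\end{equation}
Under a prior density $\pi$, the joint posterior is
\begin{equation}
p(\bBe,\bSi,\bu)\propto\pi(\bBe,\bSi)\,|\bSi|^{-n/2}g(\bu)\exp\Big\{-\sum_{i=1}^n u_ir_i(\bBe,\bSi)\Big\}.
\label{eq:joint}
\end{equation}

A joint probability density $p(\bth,\bu)$ defines a data augmentation chain with transition density $k(\bth'|\bth)=\int p(\bth'|\bu)p(\bu|\bth)\,d\bu$.
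Theorem 2 of \cite{qhk2019} states that the Markov operator of this chain on $L^2(p(\bth)\,d\bth)$ is trace-class if and only if
\begin{equation}
I=\iint p(\bth|\bu)\,p(\bu|\bth)\,d\bth\,d\bu<\infty.
\label{eq:trace}
\end{equation}
(Harris ergodicity, a standing assumption in \cite{qhk2019}, holds for all the chains below because $k$ is everywhere positive.)

Now let $\pi(\bBe,\bSi)=\mathrm{N}_{p,d}(\bBe|\bm B,\bm A,\bSi)\,\mathrm{IW}_d(\bSi|\nu,\bm C)$, where $\bm B\in\R^{p\times d}$, $\bm A$ and $\bm C$ are positive definite, and $\nu>d-1$.
The sampler of \cite{bh2020} is as follows.

\begin{algo}
\label{algo:proper}
With $\bth=(\bBe,\bSi)$, draw $\bu\sim p(\bu|\bth)$ and then $\bth\sim p(\bth|\bu)$.
\end{algo}

\begin{thm}
\label{thm:proper}
For all $a,b>0$ and all data, Algorithm \ref{algo:proper} has a trace-class Markov operator.
\end{thm}

\begin{proof}
Let $\pi_*\propto\pi|\bSi|^{-n/2}$ be the prior density with $\nu$ replaced by $\nu+n$.
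The open set $\{\bth:\max_ir_i<b/2\}$ contains points with large $\bSi$, so it has probability $\delta>0$ under $\pi_*$.
Restricting the integral in the denominator to this set gives
\[
p(\bth|\bu)=\frac{\pi_*(\bth)\exp(-\sum_iu_ir_i)}{\int\pi_*(\bth)\exp(-\sum_iu_ir_i)\,d\bth}
\le\frac{\pi_*(\bth)}{\delta}\exp\Big(\frac b2\sum_{i=1}^nu_i\Big).
\]
Also, $p(\bu|\bth)=\prod_i\Ga(u_i|s,b+r_i)\le g(\bu)\prod_i(1+r_i/b)^s$.
Since $\int g(\bu)\exp(b\sum_iu_i/2)\,d\bu=2^{ns}$, we obtain
\[
I\le\frac{2^{ns}}{\delta}\,E_{\pi_*}\Big[\prod_{i=1}^n(1+r_i/b)^s\Big].
\]
To see that this is finite, note that
\[
r_i\le\|\bSi^{-1/2}(\by_i-\bm B^{\top}\bx_i)\|^2+\|\bSi^{-1/2}(\bBe-\bm B)^{\top}\bx_i\|^2.
\]
Under $\pi_*$, the matrix $\bSi^{-1}$ is Wishart and $(\bBe-\bm B)^{\top}\bx_i|\bSi\sim\mathrm{N}_d(\bm0,(\bx_i^{\top}\bm A\bx_i)\bSi)$.
Each term on the right is therefore a constant multiple of a chi-squared variable, and $r_i$ has moments of all orders.
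\end{proof}

\section{An Improper Prior with Univariate Responses}
\label{sec:uni}
\subsection{The model and the data}
In this section, $d=1$ and the prior for $(\bbe,\sigma^2)$ is $1/\sigma^2$.
With $\rho_i=(y_i-\bx_i^{\top}\bbe)^2/2$, (\ref{eq:joint}) becomes
\begin{equation}
p(\bbe,\sigma^2,\bu)\propto(\sigma^2)^{-1-n/2}g(\bu)\exp\Big(-\frac1{\sigma^2}\sum_{i=1}^nu_i\rho_i\Big).
\label{eq:uni}
\end{equation}

For any $d$, write $\bz_i=(\bx_i^{\top},\by_i^{\top})^{\top}\in\R^{p+d}$.
We say that the data are \emph{in general position} if any $p+d$ of the vectors $\bz_i$ are linearly independent.
Theorems 3.2 and 4.1 of \cite{h2026} do not list this assumption, but both proofs use it (see, in particular, the first display in the proof of Lemma 4.2 there).
Remark \ref{rem:example} shows that both statements are false if it is simply dropped.

\subsection{The standard sampler}
\begin{algo}
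\label{algo:standard}
Draw $(\bbe,\sigma^2)\sim p(\bbe,\sigma^2|\bu)$ and then $\bu\sim p(\bu|\bbe,\sigma^2)$.
\end{algo}

\begin{thm}
\label{thm:standard}
Whenever the posterior is proper, the Markov operator of Algorithm \ref{algo:standard} fails to be trace-class.
\end{thm}

\begin{proof}
If $\bz_i=\bm0$, then $u_i$ is independent of all other variables and integrates out of $I$, so we omit it from $\bu$.
The remaining $\rho_i$ are positive for almost every $\bbe$.
Write $t=\sigma^2$ and substitute $\bu=t\bv$.
By (\ref{eq:uni}), we have $p(\bbe,t|t\bv)=p(\bbe,1|\bv)/t$, and hence
\[
I=\int_0^\infty\Big\{\iint p(\bbe,1|\bv)\prod_i\Ga(v_i|s,bt+\rho_i)\,d\bbe\,d\bv\Big\}\frac{dt}t.
\]
For $t\le1$, we have $\Ga(v_i|s,bt+\rho_i)\ge\exp(-bv_i)\Ga(v_i|s,\rho_i)$, so the expression in braces is bounded below by a positive constant.
Thus $I=\infty$.
\end{proof}

\subsection{The collapsed sampler}
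\begin{algo}
\label{algo:collapsed}
Draw $(\bbe,\sigma^2)\sim p(\bbe,\sigma^2|\bu)$ and then $(\bu,\sigma^2)\sim p(\bu,\sigma^2|\bbe)$.
\end{algo}

Neither step uses the value of $\sigma^2$ left by the other.
The draws of $\bbe$ therefore form the data augmentation chain of
\begin{equation}
p(\bbe,\bu)\propto g(\bu)\Big(\sum_{i=1}^nu_i\rho_i\Big)^{-n/2},
\label{eq:collapsed}
\end{equation}
which is (\ref{eq:uni}) with $\sigma^2$ integrated out.

\begin{thm}
\label{thm:collapsed}
Let $n\ge p+1$, let the data be in general position, and suppose that
\[
\frac12+a>\frac{n}{2(n-p)}.
\]
Then the posterior is proper and the $\bbe$-chain of Algorithm \ref{algo:collapsed} has a trace-class Markov operator.
\end{thm}

The threshold in Theorem 3.2 of \cite{h2026} is $n/(n-p)$, which is twice as large and requires $a>1/2$.
The condition above covers, for example, Cauchy errors ($a=1/2$) when $n>2p$.

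\begin{proof}[Proof of Theorem \ref{thm:collapsed}]
We have $\rho_i=\bz_i^{\top}\bH\bz_i$ for $\bH=(-\bbe^{\top},1)^{\top}(-\bbe^{\top},1)/2$.
Apply Lemma \ref{lem:key} below with $m=n-p$, $f=0$, and $\kappa=n/2$.
By part (i), the integral over $\bu$ of the right side of (\ref{eq:collapsed}) is at most a constant times $(\sum_i\rho_i)^{-n/2}$.
Since the $\bz_i$ span $\R^{p+1}$, this is at most a constant times $(1+\|\bbe\|^2)^{-n/2}$, which is integrable because $n>p$.
So the posterior is proper, and part (ii) gives the trace-class property.
\end{proof}

\begin{lem}
\label{lem:key}
Let $1\le m\le n$ and suppose that any $n-m+1$ of the vectors $\bz_1,\dots,\bz_n$ span $\R^{p+d}$.
Let $f\ge0$ and $0<\kappa<ms$.
For a nonzero, nonnegative definite matrix $\bH$, put $r_i=\bz_i^{\top}\bH\bz_i$ and
\[
w_{\bH}(\bu)=\Big(\frac{f+\sum_ir_i}{f+\sum_iu_ir_i}\Big)^{\kappa},\qquad\bu\in(0,\infty)^n.
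\]
\begin{itemize}
\item[\rm(i)] There is a function $W$, not depending on $\bH$, such that $w_{\bH}\le W$ and $\int gW\,d\bu<\infty$.
\item[\rm(ii)] If a joint probability density satisfies $p(\bu|\bth)\propto g(\bu)(f+\sum_iu_ir_i)^{-\kappa}$ with $\bH=\bH(\bth)$ for every $\bth$, then its data augmentation operator is trace-class.
\end{itemize}
\end{lem}

\begin{proof}
Let $R=\sum_ir_i$, which is positive because the $\bz_i$ span $\R^{p+d}$.
For each of the finitely many index sets $S$ of size $n-m+1$, the matrix $\sum_{i\in S}\bz_i\bz_i^{\top}$ is positive definite.
Hence there is $\lambda>0$ such that $\sum_{i\in S}\bz_i\bz_i^{\top}\ge\lambda\sum_{i=1}^n\bz_i\bz_i^{\top}$ for all such $S$.
Taking traces against $\bH$ gives $\sum_{i\in S}r_i\ge\lambda R$.

For part (i), let $u_{(1)}\le\dots\le u_{(n)}$ be the ordered coordinates of $\bu$, and let $S$ index the $n-m+1$ largest.
Then
\[
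f+\sum_{i=1}^nu_ir_i\ge f+\lambda u_{(m)}R\ge\min\{1,\lambda u_{(m)}\}(f+R).
\]
Since $u_{(m)}^m\ge u_{(1)}\cdots u_{(m)}$, it follows that
\[
w_{\bH}(\bu)\le1+(\lambda u_{(m)})^{-\kappa}\le W(\bu):=1+\lambda^{-\kappa}\prod_{i=1}^n(1+u_i^{-\kappa/m}).
\]
The function $gW$ is integrable because $\kappa/m<s$.

For part (ii), note that $w_{\bH}\ge1$ on the cube $(0,1)^n$.
With $\delta=\int_{(0,1)^n}g\,d\bu>0$, we therefore have
\begin{equation}
p(\bu|\bth)=\frac{g(\bu)w_{\bH}(\bu)}{\int gw_{\bH}\,d\bu}\le\frac{g(\bu)W(\bu)}{\delta}
\label{eq:envelope}
\end{equation}
for all $\bth$.
Inserting this in (\ref{eq:trace}) and using $\int p(\bth|\bu)\,d\bth=1$ gives $I\le\delta^{-1}\int gW\,d\bu<\infty$.
\end{proof}

\section{An Improper Prior with Multivariate Responses}
\label{sec:multi}
\subsection{The model and the expanded sampler}
In this section, $d$ is arbitrary and $\pi(\bBe,\bSi)=|\bSi|^{-c}$.
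As in \cite{h2026}, we assume that the posterior is proper and that $n-p>2(d-c)$.
Let $\alpha\sim\Ga(e,f)$, where $e,f>0$, be a working parameter (\cite{lw1999}) independent of $(\bBe,\bSi,\bu)$, and put $\bSit=\alpha\bSi$ and $\bth=(\bBe,\bSit)$.
The Jacobian of $\bSi=\bSit/\alpha$ is $\alpha^{-d(d+1)/2}$, so (\ref{eq:joint}) gives
\begin{equation}
p(\bth,\bu,\alpha)\propto|\bSit|^{-n/2-c}g(\bu)\,\alpha^{\kappa-1}\exp\Big[-\alpha\Big\{f+\sum_{i=1}^nu_ir_i(\bth)\Big\}\Big],
\label{eq:px}
\end{equation}
where $\kappa=d(n+2c-d-1)/2+e>0$.
The sampler proposed in \cite{h2026} is as follows.

\begin{algo}
\label{algo:px}
Draw $(\bth,\alpha)\sim p(\bth,\alpha|\bu)$ and then $(\bu,\alpha)\sim p(\bu,\alpha|\bth)$.
\end{algo}

\subsection{The trace-class property}
The draws of $\bth$ form the data augmentation chain of $p(\bth,\bu)$.

\begin{thm}
\label{thm:px}
Let $n\ge p+d$, let the data be in general position, and suppose that
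\begin{equation}
\frac12+\frac ad>\frac{n+2c-(d+1)+2e/d}{2(n+1-p-d)}.
\label{eq:condition}
\end{equation}
Then the $\bth$-chain of Algorithm \ref{algo:px} has a trace-class Markov operator.
\end{thm}

This contains Theorem 4.1 of \cite{h2026}, which assumes (\ref{eq:condition}) with the right side doubled and also requires $n\ge p+d+1$ and $e>d(d-1)/2$.
The factor of two arises there because a negative power of $f+\sum_iu_ir_i$ is estimated in both conditional densities, whereas we estimate it in only one.
Condition (\ref{eq:condition}) is equivalent to $2a>\{d(p+2c-2)+2e\}/(n+1-p-d)$, so any fixed $a>0$ is allowed once $n$ is large.

\begin{proof}[Proof of Theorem \ref{thm:px}]
Integrating $\alpha$ out of (\ref{eq:px}) gives
\[
p(\bu|\bth)\propto g(\bu)\Big\{f+\sum_{i=1}^nu_ir_i(\bth)\Big\}^{-\kappa}.
\]
Here $r_i(\bth)=\bz_i^{\top}\bH\bz_i$ for the nonzero, nonnegative definite matrix
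\[
\bH=\tfrac12(-\bBe^{\top},\bm I_d)^{\top}\,\bSit^{-1}(-\bBe^{\top},\bm I_d).
\]
For $m=n+1-p-d$, any $n-m+1=p+d$ of the $\bz_i$ span $\R^{p+d}$, and (\ref{eq:condition}) says that $\kappa<ms$.
Part (ii) of Lemma \ref{lem:key} now gives the result.
\end{proof}

\begin{remark}
The equality in (\ref{eq:envelope}) also shows that $p(\bu|\bth)\ge g(\bu)/\int gW\,d\bu$ on $(0,1)^n$.
Hence $k(\cdot|\bth)$ is bounded below by a positive function free of $\bth$.
This is Doeblin's condition, so the chains in Theorems \ref{thm:collapsed} and \ref{thm:px} are uniformly ergodic as well.
Uniform ergodicity of Algorithm \ref{algo:proper}, for a design of full rank, is due to \cite{h2024}.
\end{remark}

\begin{remark}
\label{rem:example}
General position enters only through the spanning hypothesis of Lemma \ref{lem:key}.
For other data, Theorems \ref{thm:collapsed} and \ref{thm:px} thus hold with the denominators $n-p$ and $n+1-p-d$ replaced by any $m$ that satisfies this hypothesis.

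Some such assumption is needed, even if the posterior is proper.
Take $p=d=c=e=1$, $n=10$, and $a=2$, so that $s=5/2$ and all the inequalities assumed in Theorems 3.2 and 4.1 of \cite{h2026} hold.
Let $\bz_1=(1,0)^{\top}$ and $\bz_2=\dots=\bz_{10}=(0,1)^{\top}$, and put $V=u_2+\dots+u_{10}$, which is $\Ga(45/2,b)$ under $g$.
The posterior is proper, since integrating $\beta$ out of (\ref{eq:collapsed}) leaves a multiple of $g(\bu)u_1^{-1/2}V^{-9/2}$.
Both samplers have
\[
p(\bth,\bu)\propto\tau^{-6}g(\bu)\{f+(u_1\beta^2+V)/(2\tau)\}^{-\kappa},
\]
where $\tau=\widetilde\Sigma$ and $\kappa=6$ for Algorithm \ref{algo:px}, while $\tau=1$, $f=0$, and $\kappa=5$ for Algorithm \ref{algo:collapsed}.
Dropping $f$ and the factor $\exp(-bu_1)$ of $g$, and using $0<\kappa-s<45/2$, we find that
\[
\int g(\bu)\{f+(u_1\beta^2+V)/(2\tau)\}^{-\kappa}d\bu\le M\tau^{\kappa}|\beta|^{-2s}E_g[V^{s-\kappa}]<\infty
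\]
for $\beta\ne0$ and some constant $M$.
Put $\gamma=\beta\sqrt{u_1}$.
Since $u_1^{s-1}|\beta|^{2s}=|\gamma|^{2s}/u_1$, it follows that
\[
p(\bu|\bth)\ge u_1^{-1}\exp(-bu_1)\,F(\gamma,\tau,u_2,\dots,u_{10})
\]
for a function $F$ that is positive when $\gamma\ne0$.
The distribution of $(\gamma,\tau)$ given $\bu$ does not depend on $u_1$.
Therefore $I$ is at least a positive multiple of $\int_0^\infty u_1^{-1}\exp(-bu_1)\,du_1=\infty$, and neither operator is trace-class.
\end{remark}

\end{document}
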